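# Exact Posterior Propriety Thresholds for Graph Estimation with Sparse-Group Log-Sum Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse-group log-sum penalty for multi-attribute Gaussian graphs corresponds to a prior on the precision matrix that is flat on the diagonal and has power-law tails elsewhere. We ask when the resulting posterior is a probability distribution if the sample size $n$ is smaller than the number $N$ of variables. For the element-wise penalty we find the exact almost sure threshold, and the exact tail index of the posterior, for all $2\le n<N$. The threshold changes form at $N=n(n+1)/2$. For the sparse-group penalty with $p$ nodes and $m<n$ attributes, we find the threshold exactly when $pm(m+1)\le n(n+1)$, and within a factor $n/(n-m)$ otherwise. We also show that a flat prior on the diagonal can be combined with every proper off-diagonal prior if and only if $N\le n(n+1)/2$. In particular, the graphical horseshoe posterior is almost surely proper when $N\le n(n+1)/2$ and almost surely improper otherwise.

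**Index Terms:** Multi-attribute graphs, log-sum penalty, posterior propriety, graphical horseshoe, positive semidefinite completion.

## I. Introduction

A Gaussian graphical model encodes conditional independence by zeros of the precision matrix $\Omega$. In a multi-attribute model [2], each of $p$ nodes carries $m$ variables, and a missing edge is a vanishing $m\times m$ block of $\Omega$. Tugnait [1] estimates such graphs by penalizing both the off-diagonal entries and the off-diagonal blocks, leaving the diagonal free. Among the penalties compared there, the log-sum penalty [3] recovers edges best.

The guarantees in [1] for this penalty concern a bounded region containing the true precision matrix. At infinity the penalty has a special feature: it grows logarithmically, which is the rate at which the negative log-likelihood decreases along the null space of a singular sample covariance. The lasso always dominates this decrease and SCAD never does. For log-sum, the outcome depends on the constants.

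The objective of this paper is to determine when the log-sum penalized likelihood can be normalized to a posterior distribution. Posterior means, credible sets and marginal likelihoods all require this, and a Gibbs sampler need not reveal its failure [7].

### A. Related Work

The log-sum penalty corresponds to the generalized double Pareto prior [4]. Wang [5] uses such priors for precision matrices, with exponential priors on the diagonal. The graphical horseshoe [6], like the penalty in [1], is flat on the diagonal.

The closest work is by Carter [8], who studies element-wise penalties. For a singular sample covariance, he proves propriety when the off-diagonal prior is proper and the diagonal prior has a finite moment of order $n/2$ [8, Prop. 13]. This excludes a flat diagonal. Write $\beta$ for the tail exponent of the off-diagonal prior. His results also show that a posterior mode exists if $\beta>n(N-n)/2$, and that it does not if $\beta<n/(N(N-1))$ [8, Props. 6, 7]. Logarithmic penalties on the diagonal are treated in [9]. We know of no earlier necessary and sufficient condition for propriety in our setting.

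Our tools are related to the existence theory for the unpenalized estimator on a fixed graph [10], [11], and to its formulation through positive semidefinite stress matrices [12]. Lemma 3 extends to every corank the known edge count for generic universally rigid frameworks [13], [14, Eq. (2)]. Faces of projected semidefinite cones are also the main tool of [13]. The graph in Lemma 6 is a cycle for $n=2$, as in [10], and is essentially the construction of [14] for $n=3,4$. We pass to general $n$ by coning [15].

### B. Our Contributions

Theorem 1 determines propriety and all finite posterior moments for the element-wise penalty. Theorem 2 gives the propriety threshold for the sparse-group penalty. It is exact in a range that includes the high-dimensional simulations of [1]. Theorem 3 treats arbitrary off-diagonal priors and settles propriety of the graphical horseshoe. As a by-product, Theorem 4 gives the threshold for the posterior mode.

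The main difficulty is that the entries and eigenvalues of $\Omega$ can diverge at many different rates. Lemma 5 is a single volume estimate that covers all these rates.

### C. Outline

Secs. II and III define the model and the posterior. The results are stated in Sec. IV and evaluated numerically in Sec. V. Proofs are in Appendices A–C.

### D. Notation

We write $|A|$, $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the determinant, spectral norm, Frobenius norm and largest entry modulus of $A$. The space of symmetric $k\times k$ matrices is $\mathbb S^k$, and $d\Omega$ is Lebesgue measure on it. We set $[k]=\{1,\dots,k\}$. The submatrix of $X$ with rows in $I$ is $X_I$, and $\Omega_{IJ}$ is defined similarly. The identity matrix is $\mathbf I$. Positive constants $c,C$ and $O(1)$ terms may depend on the data and on all fixed parameters, but not on $\Omega$ or on the scale variables $s,t,u,\tau$.

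## II. System Model

Let $N=mp$. We observe $n$ independent zero-mean Gaussian vectors in $\mathbb R^N$ with a common positive definite covariance. They form the columns of $X\in\mathbb R^{N\times n}$, and $\hat\Sigma=XX^\top/n$. The $m\times m$ block of $\Omega$ for nodes $q,\ell$ is $\Omega^{(q\ell)}$. Throughout,
$$2\le n<N,\qquad R=N-n .$$
We use only the fact that $X$ has a density. In particular, $X$ is almost surely in *general position*, meaning that any $n$ of its rows are linearly independent.

## III. Penalized Negative Log-Likelihood and Its Posterior

For $\alpha\in[0,1]$, $\lambda,\epsilon>0$ and $\rho_\lambda(u)=\lambda\epsilon\ln(1+|u|/\epsilon)$, the objective of [1] is
$$\bar{\mathcal L}(\Omega)=-\ln|\Omega|+\operatorname{tr}(\hat\Sigma\Omega)+\alpha\sum_{i\ne j}\rho_\lambda(\Omega_{ij})+(1-\alpha)m\sum_{q\ne\ell}\rho_\lambda(\|\Omega^{(q\ell)}\|_F).$$
Put
$$\beta=n\lambda\epsilon .$$
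Then $e^{-n\bar{\mathcal L}/2}=L_X\,w$, with likelihood and prior
$$L_X(\Omega)=|\Omega|^{n/2}e^{-\operatorname{tr}(X^\top\Omega X)/2},$$
$$w(\Omega)=\prod_{i<j}\Big(1+\frac{|\Omega_{ij}|}{\epsilon}\Big)^{-\alpha\beta}\prod_{q<\ell}\Big(1+\frac{\|\Omega^{(q\ell)}\|_F}{\epsilon}\Big)^{-(1-\alpha)m\beta}.$$
For real $a$, define
$$Z_a=\int_{\Omega\succ0}(1+\|\Omega\|)^aL_X(\Omega)\,w(\Omega)\,d\Omega .$$
The posterior is *proper* if $Z_0<\infty$. We call the penalty *element-wise* if $\alpha=1$ or $m=1$. In both cases $w=\prod_{i<j}(1+|\Omega_{ij}|/\epsilon)^{-\beta}$.

## IV. Theoretical Analysis

The exceptional null sets in Theorems 1, 2 and 4 do not depend on $\lambda,\epsilon,\alpha$ or $a$. All four theorems are proved in Appendix C.

### A. Element-Wise Penalty

Define
$$e_r=(n-1)r+\tbinom n2+1,\qquad 1\le r\le R,\tag{1}$$
$$\gamma=\min\Big\{\beta\tbinom{n+1}2-n-1,\ \ \beta e_R-nR-1,\ \ \beta\tbinom N2-\tbinom{N+1}2+\tbinom{n+1}2\Big\}.\tag{2}$$

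*Theorem 1 (Propriety and Moments).* For the element-wise penalty, almost surely, $Z_a<\infty$ if and only if $a<\gamma$. In particular, the posterior is proper if and only if $\beta>\beta^*$, where
$$\beta^*=\begin{cases}\dfrac{N(N+1)-n(n+1)}{N(N-1)}, & N\le\binom{n+1}2,\\[3mm] \dfrac{n(N-n)+1}{(n-1)(N-n)+\binom n2+1}, & N\ge\binom{n+1}2 .\end{cases}\tag{3}$$
If $\beta>\beta^*$, the posterior probability of $\{\|\Omega\|>t\}$ is $t^{-\gamma+o(1)}$ as $t\to\infty$. $\bullet$

*Remark 1.* The three terms of (2) describe three ways for mass to escape to infinity. The diverging entries form, respectively, a clique on $n+1$ variables, a spanning graph with only $e_R$ edges, or the complete graph. The complete graph determines the threshold when $N<\binom{n+1}2$, and then $\beta^*<1$. The sparse graph determines it when $N>\binom{n+1}2$, and then $\beta^*>1$. In the latter case, integrability of each off-diagonal factor of $w$ is not enough. $\Box$

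*Remark 2.* We have $\beta^*<n/(n-1)$, and $\beta^*\to n/(n-1)$ as $N\to\infty$. Thus the posterior is proper in every dimension exactly when $\beta\ge n/(n-1)$. By comparison, Theorem 1 holds for any off-diagonal density bounded above and below by multiples of $(1+|u|)^{-\beta}$, such as a Student density. $\Box$

### B. Sparse-Group Penalty

Define
$$\beta_0=\frac{N(N+1)-n(n+1)}{N\,[\alpha(N-1)+(1-\alpha)(p-1)]}.\tag{4}$$

*Theorem 2.* Let $m<n$ and $\alpha\in[0,1]$. The following hold almost surely.

(i) If $pm(m+1)\le n(n+1)$, the posterior is proper if and only if $\beta>\beta_0$.

(ii) For every $p$, it is improper if $\beta\le\beta_0$ and proper if $\beta\ge\frac n{n-m}\beta_0$. $\bullet$

### C. General Off-Diagonal Priors

Let $\mu$ be any probability distribution for $(\Omega_{ij})_{i<j}$. It may have atoms, and its coordinates may be dependent. Consider the prior
$$\mathbf 1\{\Omega\succ0\}\ \mu\big(d(\Omega_{ij})_{i<j}\big)\prod_i d\Omega_{ii}.\tag{5}$$
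Its posterior is proper if $L_X$ is integrable against (5).

*Theorem 3.* (i) If $N\le\binom{n+1}2$, then for each $\mu$ the posterior is almost surely proper.

(ii) Let $N>\binom{n+1}2$. Suppose that, given a random scale $\tau>0$, the entries under $\mu$ are independent with density $\tau^{-1}f(\cdot/\tau)$, where $f$ is bounded away from zero near the origin. If $\mathbb E\,\tau^{N-\binom{n+1}2}=\infty$, the posterior is almost surely improper. $\bullet$

The graphical horseshoe [6] is (5) with $\Omega_{ij}\sim\mathcal N(0,\tau^2\lambda_{ij}^2)$ given independent standard half-Cauchy variables $\lambda_{ij}$ and $\tau$. Its density $f$ is positive and decreasing in $|u|$, and $\mathbb E\tau^k=\infty$ for all $k\ge1$. Theorem 3 therefore gives the following.

*Corollary 1.* The graphical horseshoe posterior is almost surely proper if $N\le n(n+1)/2$, and almost surely improper if $N>n(n+1)/2$. $\bullet$

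### D. Comparison With the Posterior Mode

*Theorem 4.* For the element-wise penalty, almost surely, $\bar{\mathcal L}$ is bounded below if and only if $\beta\ge nR/(2e_R)$. If the inequality is strict, $\bar{\mathcal L}$ has a global minimizer. $\bullet$

*Remark 3.* This closes the gap between the two conditions of [8] quoted in Sec. I-A. Since $nR/(2e_R)<\beta^*/2$, there is always a range of $\beta$ in which the penalized estimator exists but the posterior is improper. $\Box$

## V. Numerical Examples

The values here are evaluations of the formulas above. For $n=10$ and the element-wise penalty, we obtain the following.

| $N$ | 20 | 55 | 200 | $\to\infty$ |
|---|---|---|---|---|
| Propriety threshold $\beta^*$ | 0.816 | 1 | 1.083 | 1.111 |
| Mode threshold $nR/(2e_R)$ | 0.368 | 0.499 | 0.541 | 0.556 |
| Sufficient bound for a mode in [8] | 50 | 225 | 950 | $\infty$ |

With ten samples, the graphical horseshoe posterior is proper for up to 55 variables and improper from 56 on.

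The high-dimensional simulations of [1] use $p=100$, $m=4$, $n=200$, $\alpha=0.05$ and $\epsilon=10^{-4}$. Theorem 2(i) applies, with $\beta_0=120200/45600\approx2.636$. The critical value of $\lambda$ is therefore about $131.8$. This does not affect the theorems of [1], which are local for this penalty. It does rule out sampling from the associated posterior at smaller $\lambda$.

## VI. Conclusions

We determined when the log-sum penalized Gaussian likelihood defines a posterior if there are fewer samples than variables. The answer is complete for the element-wise penalty, and for the sparse-group penalty when $pm(m+1)\le n(n+1)$. The dimension $N=n(n+1)/2$ is also the exact limit up to which a flat diagonal prior is safe for every proper off-diagonal prior. When $m>1$, $\alpha<1$ and $pm(m+1)>n(n+1)$, we have located the threshold only within the factor $n/(n-m)$.

## Appendix A: Technical Lemmas on Entries and Eigenvalues

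All graphs below have vertex set $[N]$, and $e(G)$ is the number of edges of $G$. A *position* is an unordered pair $\{i,j\}$, with $i=j$ allowed. Define
$$\mathcal K_X=\{\Omega\succeq0:\operatorname{tr}(X^\top\Omega X)\le1\},$$
$$T=\ln(1+\|\Omega\|),\qquad H=\ln|\mathbf I+\Omega|,$$
$$E=\sum_{i<j}\ln(1+|\Omega_{ij}|),\qquad B=\sum_{q<\ell}\ln(1+\|\Omega^{(q\ell)}\|_F).$$

A *staircase* $P$ is specified by distinct indices $i_1,\dots,i_n$ and sets $P_k\subseteq[N]\setminus\{i_1,\dots,i_{k-1}\}$ of size $n-k+1$ with $i_k\in P_k$. Its positions are $\{i_k,j\}$ for $j\in P_k$. They are distinct; $n$ are diagonal and $\binom n2$ are off-diagonal. If a graph has $n$ vertices of degree at least $n$, then some staircase has all its off-diagonal positions among the edges. Indeed, take these vertices as the $i_k$, and let $P_k$ consist of $i_k$ and $n-k$ of its neighbors outside $\{i_1,\dots,i_{k-1}\}$.

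*Lemma 1.* Let $Y\in\mathbb R^{N\times h}$ have rank $h\ge n$, with any $n$ rows independent. Given a staircase, extend $i_1,\dots,i_n$ to the indices $i_1,\dots,i_h$ of a row basis, and put $P_k=\{i_k\}$ for $k>n$. Then $\Delta\mapsto Y^\top\Delta Y$ is injective on the symmetric matrices supported on the $\binom{n+1}2+h-n$ positions $\{i_k,j\}$, $j\in P_k$, $k\le h$. $\bullet$

*Proof.* Regard the rows $y_i$ as linear forms on $\mathbb R^h$. The quadratic form of $Y^\top\Delta Y$ is $\sum_k y_{i_k}g_k$, where
$$g_k=\Delta_{i_ki_k}y_{i_k}+2\sum_{j\in P_k\setminus\{i_k\}}\Delta_{i_kj}y_j .$$
If $\Delta\neq0$, take the largest $k$ for which these coefficients are not all zero. The forms indexed by $\{i_1,\dots,i_{k-1}\}\cup P_k$ are independent. Hence neither $y_{i_k}$ nor $g_k$ vanishes identically on the subspace $y_{i_1}=\dots=y_{i_{k-1}}=0$. On this subspace the quadratic form equals $y_{i_k}g_k\not\equiv0$. $\blacksquare$

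*Lemma 2.* Let $\mathcal A$ be a compact set of matrices in general position. There is $\eta\in(0,1)$ such that the following holds for all $X\in\mathcal A$ and $\Omega\in\mathcal K_X$. Each row of $\Omega$ whose largest modulus $M$ is at least $1/\eta$ has at least $n$ off-diagonal entries of modulus at least $\eta M$. $\bullet$

*Proof.* Let $v^\top$ be row $i$. By the Cauchy–Schwarz inequality, $\|X^\top v\|^2\le\Omega_{ii}\operatorname{tr}(X^\top\Omega X)\le M$. Let $I$ index the $n$ largest moduli in $v$, let $J=[N]\setminus I$, and let $M'$ be the next largest modulus. Solving $X_I^\top v_I=X^\top v-X_J^\top v_J$ gives $M\le C(\sqrt M+M')$, with $C\ge1$ uniform over $\mathcal A$. If $M\ge4C^2$, then $M'\ge M/(2C)$. Take $\eta=1/(4C^2)$. $\blacksquare$

A *completion* of $X$ on $G$ is a matrix $\Sigma\succeq0$ that agrees with $XX^\top$ on the diagonal and on the edges of $G$. Let $r(G,X)$ be the smallest corank of a completion. Since $XX^\top$ is a completion, $r(G,X)\le R$ in general position.

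*Lemma 3.* For almost every $X$, every graph $G$ with $r=r(G,X)\ge1$ satisfies $e(G)\ge e_r$. $\bullet$

*Proof.* We use three standard facts [16, Secs. 2.2, 2.8, 9.3].

- Sets defined by quantified polynomial conditions are semialgebraic.
- A semialgebraic subset of $\mathbb R^d$ has dimension $d$ if and only if it has nonempty interior, if and only if it has positive measure.
- If a semialgebraic surjection has all fibers of dimension at most (at least) $k$, then the dimension of its domain is at most (at least) $k$ plus that of its image.

Fix $G$ and $r\ge1$, and put $h=N-r$. Let $\mathcal X$ be the semialgebraic set of $X$ in general position with $r(G,X)=r$. There are finitely many pairs $(G,r)$, so it suffices to prove $e(G)\ge e_r$ when $\dim\mathcal X=Nn$.

Let $\mathbb S_G$ be the space of symmetric matrices supported on the diagonal and the edges. Let $\pi$ be the orthogonal projection onto it.

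*Step 1: maximal ranges.* For $A\in\mathbb S_G$, suppose that the convex set $\{\Sigma\succeq0:\pi\Sigma=A\}$ is nonempty. The range of an average of positive semidefinite matrices is the sum of their ranges. Hence a member $\Sigma$ of maximal rank has a range $U[A]$ that contains the range of every member.

We claim that
$$\Sigma'\succeq0,\quad\operatorname{range}\Sigma'=U[A]\quad\Longrightarrow\quad U[\pi\Sigma']=U[A].\tag{6}$$
Let $\Sigma''\succeq0$ with $\pi\Sigma''=\pi\Sigma'$. For small $t>0$ we have $\Sigma-t\Sigma'\succeq0$, and $\Sigma-t\Sigma'+t\Sigma''$ projects to $A$. Thus $\operatorname{range}\Sigma''\subseteq U[A]$, which proves (6).

Let $\mathcal U=\{U[\pi(XX^\top)]:X\in\mathcal X\}$, with subspaces identified with their projectors. This set is semialgebraic. The columns of $X$ lie in the associated $h$-dimensional subspace, so the fibers of $\mathcal X\to\mathcal U$ have dimension at most $hn$. Therefore $\dim\mathcal U\ge rn$.

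*Step 2: $G$ contains a staircase.* Take $X\in\mathcal X$. The point $\pi(XX^\top)$ is outside the open convex cone $\{\pi\Sigma:\Sigma\succ0\}$. Separation gives a nonzero $K\in\mathbb S_G$ with $K\succeq0$ and $\operatorname{tr}(KXX^\top)\le0$. Hence $KX=0$.

By general position, each nonzero row of $K$ has at least $n+1$ nonzero entries. By symmetry there are at least $n+1$ such rows. So $G$ has $n$ vertices of degree at least $n$.

*Step 3: dimension count.* Define
$$\mathcal Z=\{(U,\pi\Sigma):U\in\mathcal U,\ \Sigma\succeq0,\ \operatorname{range}\Sigma=U\}.$$
Let the columns of $Y$ be a basis of $U\in\mathcal U$. Any $n$ rows of $Y$ are independent, because $U$ contains the range of a matrix in general position. The fiber of $\mathcal Z$ over $U$ is the image of the positive definite cone under $W\mapsto\pi(YWY^\top)$. Its dimension is the rank of this linear map, whose adjoint is $\Delta\mapsto Y^\top\Delta Y$ on $\mathbb S_G$. By Step 2 and Lemma 1,
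$$\dim\mathcal Z\ge rn+\tbinom{n+1}2+h-n .$$

By (6), the projection $(U,A)\mapsto A$ is injective on $\mathcal Z$, and no $A$ in its image has a positive definite preimage under $\pi$. But $A+t\mathbf I$ has one for every $t>0$. The image therefore has empty interior in $\mathbb S_G$, and $\dim\mathcal Z\le N+e(G)-1$. Comparing the two bounds gives $e(G)\ge e_r$. $\blacksquare$

*Lemma 4.* For almost every $X$, uniformly over $\Omega\in\mathcal K_X$,
$$T\le H\le RT+O(1),\tag{7}$$
$$(n-1)H+\big(\tbinom n2+1\big)T-O(1)\le E\le\tbinom N2T,\tag{8}$$
$$B\le\tbinom p2T+O(1),\qquad E\le m^2B+p\tbinom m2T,\tag{9}$$
$$m^2B\ge\frac{n-m+1}{n}E-O(1).\quad\bullet\tag{10}$$

*Proof.* The quadratic form of $\Omega$ is bounded on the unit sphere of $\operatorname{range}X$. Thus $n$ of its eigenvalues are $O(1)$, which gives (7). The upper bound in (8) and both bounds in (9) follow from $|\Omega_{ij}|\le\|\Omega\|$ and the fact that an entry is bounded by the Frobenius norm of its block.

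For (10), let $M_i$ be the largest modulus in row $i$. Lemma 2 gives $2E\ge n\sum_i\ln(1+M_i)-O(1)$. The entries inside diagonal blocks contribute at most $(m-1)\sum_i\ln(1+M_i)$ to $2E$. The remaining entries contribute at most $2m^2B$. These three bounds give (10).

It remains to prove the lower bound in (8). For each graph $G$, fix a completion $\Sigma_G$ of corank $r(G,X)$. For $u\ge1$, let $G_u$ have the edges $\{i,j\}$ with $|\Omega_{ij}|>u$. The matrix $\Sigma_{G_u}-XX^\top$ is supported on positions where $|\Omega_{ij}|\le u$, so
$$\operatorname{tr}(\Sigma_{G_u}\Omega)\le1+Cu .$$
There are finitely many graphs. Hence, after enlarging $C$, we have $v^\top\Omega v\le Cu$ for all unit vectors $v\in\operatorname{range}\Sigma_{G_u}$.

Let $\nu(u)$ count the eigenvalues of $\Omega$ that exceed $Cu$. The min-max principle gives $\nu(u)\le r(G_u,X)$. By Lemma 3,
$$e(G_u)\ge(n-1)\nu(u)+\big(\tbinom n2+1\big)\mathbf 1\{\|\Omega\|>Cu\}.$$
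Integrate against $du/u$ over $[1,\infty)$. The integrals of $e(G_u)$, $\nu(u)$ and the indicator are $E+O(1)$, $H+O(1)$ and $T+O(1)$, respectively. $\blacksquare$

## Appendix B: Upper and Lower Volume Bounds

For $\delta>0$, define
$$w_\delta(\Omega)=\exp\big\{\big(\tbinom n2-\delta\big)T-H-E\big\}.$$

*Lemma 5.* For almost every $X$ and all $\delta>0$,
$$\int_{\mathcal K_X}|\Omega|^{n/2}w_\delta(\Omega)\,d\Omega<\infty.\quad\bullet$$

*Proof. Step 1: averaging over the data.* Fix $X_0$ in general position. Let $\mathcal A=\{X:\|X-X_0\|_F\le\varrho\}$, where $\varrho\le1$ is small enough that all of $\mathcal A$ is in general position. We decrease $\varrho$ further in Step 3. The set $\mathcal T=\bigcup_{X\in\mathcal A}\mathcal K_X$ is closed.

For $\Omega\succ0$,
$$\operatorname{vol}\{X:\operatorname{tr}(X^\top\Omega X)\le s\}=Cs^{Nn/2}|\Omega|^{-n/2}.\tag{11}$$
By Tonelli's theorem,
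$$\int_{\mathcal A}\int_{\mathcal K_X}|\Omega|^{n/2}w_\delta\,d\Omega\,dX\le C\int_{\mathcal T}w_\delta\,d\Omega .$$
Countably many such balls cover the matrices in general position, and only rational $\delta$ need be considered. It therefore suffices to show that the last integral is finite.

*Step 2: locating the largest entries.* Let $\Omega\in\mathcal T$ with $\|\Omega\|_\infty\ge\eta^{-2}$. Apply Lemma 2 to a row containing a largest entry, and then to the $n$ rows indexed by the entries it supplies. Each of these rows has $n$ off-diagonal entries of modulus at least $\eta^2\|\Omega\|_\infty$. So, apart from a bounded set, $\mathcal T$ is covered by the finitely many sets
$$\mathcal T_P=\{\Omega\in\mathcal T:\ |\Omega_{ij}|\ge\eta^2\|\Omega\|_\infty\text{ at each off-diagonal position of }P\},$$
where $P$ is a staircase. Fix $P$, and put $I=\{i_1,\dots,i_n\}$ and $J=[N]\setminus I$.

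*Step 3: a regularized Schur complement.* Let $\Pi$ be the orthogonal projector onto $\ker X_0^\top$, and set
$$\tilde\Omega=\Omega+\varrho^{-2}\Pi .$$
No nonzero vector in $\operatorname{range}X_0$ vanishes on $I$. Hence $\Pi_{JJ}\succeq\sigma\mathbf I$ for some $\sigma>0$ independent of $\varrho$. For small $\varrho$ we get $\tilde\Omega_{JJ}\succeq\sigma\varrho^{-2}\mathbf I\succeq\mathbf I$ on $\mathcal T$.

Define $V\in\mathbb R^{N\times n}$ and $S\in\mathbb S^n$ by
$$V_I=\mathbf I,\qquad V_J=-\tilde\Omega_{JJ}^{-1}\tilde\Omega_{JI},\qquad S=\tilde\Omega_{II}-\tilde\Omega_{IJ}\tilde\Omega_{JJ}^{-1}\tilde\Omega_{JI}.$$
If $X\in\mathcal A$ and $\Omega\in\mathcal K_X$, then $\operatorname{tr}(X^\top\tilde\Omega X)\le2$, because $\Pi X=\Pi(X-X_0)$. Also,
$$X^\top\tilde\Omega X=X_I^\top SX_I+(X_J-V_JX_I)^\top\tilde\Omega_{JJ}(X_J-V_JX_I).$$
Both terms are positive semidefinite. It follows that
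$$\|S\|\le2\|X_I^{-1}\|^2\le C,\qquad\|X_J-V_JX_I\|_F^2\le2\varrho^2/\sigma .$$

Thus, as $\varrho\to0$, the matrix $V$ tends to $X_0((X_0)_I)^{-1}$ uniformly over $\mathcal T$. This limit is in general position. By Lemma 1 with $h=n$, we can fix $\varrho$ so that the linear map
$$\Delta\mapsto V^\top\Delta V,\tag{12}$$
from matrices supported on $P$ to $\mathbb S^n$, has determinant bounded away from zero on $\mathcal T$. One value of $\varrho$ works for all staircases.

*Step 4: the staircase entries have bounded volume.* Fix all entries of $\Omega$ outside $P$. This fixes $\tilde\Omega_{JJ}$. Then $S$ is a polynomial map of degree at most two in the $d=\binom{n+1}2$ remaining entries, and its derivative is (12).

By Bézout's bound [16, Sec. 11.5], each value of $S$ has at most $2^d$ preimages at which the derivative is invertible. On the slice of $\mathcal T$, the map $S$ is bounded and its Jacobian is bounded away from zero. The change of variables formula with multiplicities shows that the slice has $d$-dimensional measure at most $C$. This constant does not depend on the fixed entries.

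*Step 5: the remaining entries.* Define
$$Q=|\tilde\Omega_{JJ}|\prod_{i<j,\ \{i,j\}\notin P}(1+|\Omega_{ij}|),$$
which does not involve the entries in $P$. We have $|\tilde\Omega_{JJ}|\le C|\mathbf I+\Omega_{JJ}|\le Ce^H$. On $\mathcal T_P$, each of the $\binom n2$ factors omitted from the product is at least $ce^T$. Hence $w_\delta\le CQ^{-1}e^{-\delta T}$. Since $Q\le Ce^{N^2T}$,
$$w_\delta\le CQ^{-1-\delta'}\quad\text{on }\mathcal T_P,\qquad\delta'=\delta/N^2 .$$

Integrate first over the entries in $P$, using Step 4. Next replace the diagonal entries $\Omega_{jj}$, $j\in J$, by the Gaussian elimination pivots $d_j$ of $\tilde\Omega_{JJ}$. Each $d_j$ equals $\Omega_{jj}$ plus a function of the off-diagonal entries and the earlier diagonal entries. So this substitution is injective and has Jacobian one. Moreover $d_j\ge1$ and $\prod_jd_j=|\tilde\Omega_{JJ}|$. Therefore
$$\int_{\mathcal T_P}w_\delta\,d\Omega\le C\Big(\int_1^\infty\frac{dx}{x^{1+\delta'}}\Big)^{R}\Big(\int_{\mathbb R}\frac{dx}{(1+|x|)^{1+\delta'}}\Big)^{\binom N2-\binom n2}<\infty.\quad\blacksquare$$

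For $1\le r\le R$, call a graph $G$ *$r$-admissible* if its edges lie within $[n+r]$ and there is $K\succeq0$ of rank $r$, with $KX=0$, supported on these edges and the first $n+r$ diagonal positions. The complete graph is $R$-admissible: take the projector onto $\ker X^\top$.

*Lemma 6.* If $X$ is in general position, then for each $1\le r\le R$ there is an $r$-admissible graph with $e_r$ edges. $\bullet$

*Proof.* Work with the first $n+r$ rows, and put $k=r+2$. Multiplying $X$ on the right by an invertible matrix preserves the condition $KX=0$. So we may assume that these rows form the matrix
$$\begin{bmatrix}\mathbf I_{n-2}&0\\ F&Y\end{bmatrix},\qquad Y\in\mathbb R^{k\times2},$$
and that the first column of $Y$ has no zero entry. Any two rows of $Y$ are independent. Write them as $b_i(1,\theta_i)$, labeled so that $\theta_1<\dots<\theta_k$.

With $z_i=v_i/b_i$, define $K_0\in\mathbb S^k$ by
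$$v^\top K_0v=\sum_{i=1}^{k-1}\frac{(z_{i+1}-z_i)^2}{\theta_{i+1}-\theta_i}-\frac{(z_k-z_1)^2}{\theta_k-\theta_1}.$$
By the Cauchy–Schwarz inequality this is nonnegative, and it vanishes exactly when $z_i$ is an affine function of $\theta_i$. Thus $K_0\succeq0$, $K_0Y=0$ and $\operatorname{rank}K_0=r$. Its off-diagonal support is a $k$-cycle.

Set $K=[-F\ \ \mathbf I]^\top K_0\,[-F\ \ \mathbf I]$, padded with zeros. Then $K\succeq0$ has rank $r$ and $KX=0$. Its off-diagonal support lies in the cycle together with the pairs in $[n+r]$ that meet the first $n-2$ vertices. This graph has $k+(n-2)k+\binom{n-2}2=e_r$ edges. $\blacksquare$

*Lemma 7.* Let $X$ be in general position and let $G$ be $r$-admissible. For each $t\ge1$ there is a set $\mathcal O_t$ of positive definite matrices on which $ct\le\|\Omega\|\le Ct$, on which all off-diagonal entries outside $G$ are $O(1)$, and for which
$$\int_{\mathcal O_t}L_X\,d\Omega\ge c\,t^{\,e(G)+r-\binom n2}.\quad\bullet$$

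*Proof.* Let $K$ be as in the definition of admissibility. By dimensions, $\ker K=\{v:v_{[n+r]}\in\operatorname{range}X_{[n+r]}\}$. Let $\mathcal V$ be the space of symmetric matrices with the support allowed for $K$, so that $\dim\mathcal V=e(G)+n+r$. Put
$$\mathcal V_1=\{\Delta\in\mathcal V:X^\top\Delta X=0\},\qquad\mathcal V_2=\{\Delta\in\mathcal V:\Delta X=0\}.$$
For $\Delta\in\mathcal V_1$, the bilinear form of $\Delta$ vanishes on $\ker K\times\ker K$. Hence the columns of $\Delta X$ lie in $\operatorname{range}K$, and
$$\dim\mathcal V_1\ge e(G)+r-\tbinom n2,\qquad\dim\mathcal V_2\ge\dim\mathcal V_1-rn.\tag{13}$$

Let $\mathcal O_t$ consist of the matrices
$$\Omega=\mathbf I+tK+\zeta\,(t\Delta_2+\sqrt t\,\Delta_1+\Delta_0).$$
Here $\Delta_2,\Delta_1,\Delta_0$ range over the Frobenius unit balls of $\mathcal V_2$, of $\mathcal V_1\cap\mathcal V_2^\perp$, and of $\mathcal V_1^\perp\subseteq\mathbb S^N$, respectively.

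Let $v_1$ be the projection of a vector $v$ onto $\operatorname{range}K$. Then $\|v_1\|^2\le Cv^\top Kv$, and
$$|v^\top\Delta_2v|\le\|v_1\|^2,\qquad\sqrt t\,|v^\top\Delta_1v|\le2\sqrt t\,\|v_1\|\|v\|\le t\|v_1\|^2+\|v\|^2 .$$
So for a small constant $\zeta>0$, independent of $t$,
$$\tfrac12(\mathbf I+tK)\preceq\Omega\preceq\tfrac32(\mathbf I+tK).$$
This gives the norm bounds, $\operatorname{tr}(X^\top\Omega X)\le C$, and $L_X\ge ct^{rn/2}$. Off-diagonal entries outside $G$ come only from $\zeta\Delta_0$. Finally, $\operatorname{vol}\mathcal O_t=c\,t^{(\dim\mathcal V_1+\dim\mathcal V_2)/2}$, and (13) completes the proof. $\blacksquare$

## Appendix C: Proofs of Theorems 1–4

For Theorems 1, 2 and 4, fix $X$ in general position satisfying Lemmas 4 and 5. Put $b=\alpha\beta$ and $b'=(1-\alpha)m\beta$, so that $\ln w=-bE-b'B+O(1)$. Define
$$\Psi=(b-1)E+b'B-H+\tbinom n2T .$$
We first show that, for any real $g$,
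$$\Psi\ge gT-O(1)\ \text{ on }\mathcal K_X\quad\Longrightarrow\quad Z_a<\infty\ \text{ for all }a<g.\tag{14}$$
The hypothesis gives $(1+\|\Omega\|)^aw\le Cw_{g-a}$ on $\mathcal K_X$. By Lemma 5,
$$M:=\int_{\mathcal K_X}|\Omega|^{n/2}(1+\|\Omega\|)^aw\,d\Omega<\infty .$$
For an integer $s\ge1$, the shell $s-1\le\operatorname{tr}(X^\top\Omega X)\le s$ lies in $s\mathcal K_X$, and $w(s\Omega)\le w(\Omega)$. After rescaling, the shell contributes at most $e^{-(s-1)/2}s^CM$ to $Z_a$. Summing over $s$ proves (14).

*Proof of Theorem 1.* Here $\Psi=(\beta-1)E-H+\binom n2T$. If $\beta\le1$, the upper bounds in (7) and (8) give
$$\Psi\ge\big[(\beta-1)\tbinom N2-R+\tbinom n2\big]T-O(1).$$
The bracket is the third term of (2). If $\beta>1$, the lower bound in (8) gives
$$\Psi\ge[(\beta-1)(n-1)-1]H+\big[(\beta-1)\big(\tbinom n2+1\big)+\tbinom n2\big]T-O(1).$$
The right side is affine in $H$, and at $H=rT$ it equals $(\beta e_r-nr-1)T-O(1)$. By (7), it suffices to consider $r=1$ and $r=R$. These give the first two terms of (2). In all cases $\Psi\ge\gamma T-O(1)$, so $Z_a<\infty$ for $a<\gamma$.

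Conversely, take the graphs of Lemma 6 for $r=1$ and $r=R$, and the complete graph. Their values of $(\beta-1)e(G)-r+\binom n2$ are the three terms of (2). Apply Lemma 7 to the graph that attains the minimum. Since $w\ge ct^{-\beta e(G)}$ on $\mathcal O_t$,
$$\int_{\|\Omega\|\ge ct}(1+\|\Omega\|)^aL_Xw\,d\Omega\ge c\,t^{a-\gamma}.\tag{15}$$
If $a\ge\gamma$, these tail integrals do not tend to zero, so $Z_a=\infty$. When $\gamma>0$, the tail probability follows from (15) with $a=0$ and from Markov's inequality.

Finally, $(nr+1)/e_r$ increases with $r$. Hence $\gamma>0$ exactly when
$$\beta>\max\Big\{1+\frac{R-\binom n2}{e_R},\ \ 1+\frac{R-\binom n2}{\binom N2}\Big\}.$$
Since $e_R\le\binom N2$ and $R-\binom n2=N-\binom{n+1}2$, this maximum is (3). $\blacksquare$

*Proof of Theorem 2.* Put
$$g_0=b\tbinom N2+b'\tbinom p2-\tbinom{N+1}2+\tbinom{n+1}2 .$$
Then $g_0>0$ if and only if $\beta>\beta_0$. Lemma 7 for the complete graph gives $\int_{\mathcal O_t}L_Xw\,d\Omega\ge ct^{-g_0}$. As in (15), the posterior is improper when $\beta\le\beta_0$.

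(i) Let $\beta>\beta_0$. By (14), it suffices to show $\Psi\ge cT-O(1)$. From (8), (10) and $m<n$, both $E$ and $B$ are at least $cT-O(1)$. The assumption on $p$ reads
$$N+p\tbinom m2\le\tbinom{n+1}2 .$$
In particular $R\le\binom n2$. If $b>1$, then (7) gives $\Psi\ge(b-1)E-O(1)$, which suffices.

If $b\le1$, then (7) and (9) give $\Psi\ge A_1B+A_0T-O(1)$, where
$$A_1=b'-(1-b)m^2,\qquad A_0=\tbinom{n+1}2-N-(1-b)p\tbinom m2\ge0 .$$
If $A_1>0$, use $B\ge cT-O(1)$. If $A_1\le0$, then (9) gives
$$\Psi\ge\big(A_1\tbinom p2+A_0\big)T-O(1)=g_0T-O(1).$$

(ii) By (10), $bE+b'B\ge\theta\beta E-O(1)$ on $\mathcal K_X$, where
$$\theta=\alpha+\frac{1-\alpha}m\cdot\frac{n-m+1}n\ \ge\ \frac{n-m+1}n\Big[\alpha+(1-\alpha)\frac{p-1}{N-1}\Big].$$
The proof of Theorem 1 therefore gives propriety whenever $\theta\beta>\beta^*$.

Let $\beta_1$ denote the first expression in (3), for any $N$. If $\beta\ge\frac n{n-m}\beta_0$, then
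$$\theta\beta\ge\frac{n-m+1}{n-m}\beta_1\ge\frac n{n-1}\beta_1 .$$
If $N\le\binom{n+1}2$, then $\beta^*=\beta_1$. Otherwise $\beta_1>1$ and $\beta^*<n/(n-1)$. In both cases $\theta\beta>\beta^*$. $\blacksquare$

*Proof of Theorem 3.* (i) Matrices of the form $\xi\xi^\top$ span $\mathbb S^n$, and $N\le\dim\mathbb S^n$. So for $X_0$ outside a proper algebraic set, the $N$ outer products of its rows are linearly independent. For such $X_0$, there is $\sigma>0$ with $\|X_0^\top DX_0\|\ge\sigma\|D\|$ for all diagonal $D$. Choose a closed ball $\mathcal A$ around $X_0$ on which
$$\|X^\top DX-X_0^\top DX_0\|\le\tfrac\sigma2\|D\|\quad\text{for all diagonal }D.$$

Let $\mathcal T_s=\bigcup_{X\in\mathcal A}s\mathcal K_X$. Suppose that $\Omega\in s\mathcal K_X$ and $\Omega'\in s\mathcal K_{X'}$, with $X,X'\in\mathcal A$, and that $D=\Omega'-\Omega$ is diagonal. Then $X^\top DX\succeq-s\mathbf I$ and $X'^\top DX'\preceq s\mathbf I$. Therefore
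$$\sigma\|D\|\le\|X_0^\top DX_0\|\le s+\tfrac\sigma2\|D\|,$$
so $\|D\|\le2s/\sigma$. Thus, for any fixed off-diagonal entries, the diagonals that occur in $\mathcal T_s$ have volume at most $Cs^N$. Hence $\mathcal T_s$ has mass at most $Cs^N$ under (5).

By (11),
$$\int_{\mathcal A}L_X(\Omega)\,dX\le C\sum_{s=1}^\infty e^{-(s-1)/2}s^{Nn/2}\,\mathbf 1\{\Omega\in\mathcal T_s\}.$$
The right side is integrable against (5). By Tonelli's theorem, the posterior is proper for almost every $X\in\mathcal A$. A countable cover by such balls proves (i).

(ii) Suppose that $f\ge c$ on $[-u_0,u_0]$. Apply Lemma 7 to the complete graph, with $t$ a small enough constant multiple of $\tau$ that $\|\Omega\|\le u_0\tau$ on $\mathcal O_t$. For all large $\tau$ we have $t\ge1$, and
$$\int_{\Omega\succ0}L_X\prod_{i<j}\tau^{-1}f(\Omega_{ij}/\tau)\,d\Omega\ \ge\ c\,\tau^{-\binom N2}\,\tau^{\binom N2+R-\binom n2}=c\,\tau^{N-\binom{n+1}2}.$$
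The expectation over $\tau$ is infinite. $\blacksquare$

*Proof of Theorem 4.* By (7) and (8), $E\ge(e_R/R)H-O(1)$ on $\mathcal K_X$. For arbitrary $\Omega\succ0$, apply this to $\Omega/s$, where $s=1+\operatorname{tr}(X^\top\Omega X)$. Since $E(\Omega)\ge E(\Omega/s)$ and $H(\Omega/s)\ge H(\Omega)-N\ln s$,
$$\begin{aligned}n\bar{\mathcal L}(\Omega)&=-n\ln|\Omega|+s+2\beta E+O(1)\\&\ge n\ln|\mathbf I+\Omega^{-1}|+\Big(\frac{2\beta e_R}R-n\Big)H+s-C\ln s-O(1).\end{aligned}$$
This is bounded below if $2\beta e_R\ge nR$. If the inequality is strict, both $\Omega$ and $\Omega^{-1}$ are bounded on each sublevel set. The sublevel sets are then compact, so a global minimizer exists.

Conversely, take $K$ from Lemma 6 with $r=R$. Then
$$n\bar{\mathcal L}(\mathbf I+tK)\le(2\beta e_R-nR)\ln t+O(1),$$
which tends to $-\infty$ if $2\beta e_R<nR$. $\blacksquare$

## References

[1] J. K. Tugnait, "Multi-attribute graph estimation with sparse-group non-convex penalties," arXiv:2505.11984, 2025.

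[2] M. Kolar, H. Liu and E. P. Xing, "Graph estimation from multi-attribute data," *J. Mach. Learn. Res.*, vol. 15, 2014.

[3] E. J. Candès, M. B. Wakin and S. P. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[4] A. Armagan, D. B. Dunson and J. Lee, "Generalized double Pareto shrinkage," *Statist. Sinica*, vol. 23, 2013.

[5] H. Wang, "Bayesian graphical lasso models and efficient posterior computation," *Bayesian Anal.*, vol. 7, 2012.

[6] Y. Li, B. A. Craig and A. Bhadra, "The graphical horseshoe estimator for inverse covariance matrices," *J. Comput. Graph. Statist.*, vol. 28, 2019.

[7] J. P. Hobert and G. Casella, "The effect of improper priors on Gibbs sampling in hierarchical linear mixed models," *J. Amer. Statist. Assoc.*, vol. 91, 1996.

[8] J. S. Carter, "Existence of penalised likelihood estimates and posterior propriety of separable prior distributions for Gaussian precision matrices," arXiv:2505.20005.

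[9] J. S. Carter and C. Molinari, "Existence and optimisation of the partial correlation graphical lasso," arXiv:2510.25712, 2025.

[10] S. L. Buhl, "On the existence of maximum likelihood estimators for graphical Gaussian models," *Scand. J. Statist.*, vol. 20, 1993.

[11] C. Uhler, "Geometry of maximum likelihood estimation in Gaussian graphical models," *Ann. Statist.*, vol. 40, 2012.

[12] D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam and L. Theran, "Maximum likelihood thresholds via graph rigidity," arXiv:2108.02185.

[13] S. J. Gortler and D. P. Thurston, "Characterizing the universal rigidity of generic frameworks," *Discrete Comput. Geom.*, vol. 51, 2014.

[14] S. D. Kelly and A. Micheletti, "A class of minimal generically universally rigid frameworks," arXiv:1412.3436, 2014.

[15] R. Connelly and W. Whiteley, "Global rigidity: The effect of coning," *Discrete Comput. Geom.*, vol. 43, 2010.

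[16] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
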